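# Why Is the Optimality Gap a Parabola? A Series-Free Proof for Conditional Paths on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Lie group with a left-invariant metric, group interpolation misses the minimising geodesic by $\frac{\tau(1-\tau)}{2}\Lambda(u)+O(\|u\|^3)$, where $u$ is the relative logarithm of the endpoints and $\Lambda$ is the Euler–Poincaré generator. The existing proof inverts a shooting map, reconstructs the geodesic by a Magnus expansion, and compares the two curves by the Baker–Campbell–Hausdorff formula. We give a proof that needs none of these steps. *The gap vanishes at both endpoints, so its derivative has mean zero.* The product rule gives that derivative, and two uses of the zero mean give the theorem. No commutator is computed. The proof covers every finite-dimensional Lie group and every left-invariant metric, and its remainder vanishes at the endpoints. The same argument yields the next term of the gap and the cubic deviation between group and algebra interpolation.

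## 1 Introduction

Flow matching on a Lie group needs a path between each source sample and data sample. The path of least kinetic energy is a geodesic, which usually has no closed form, and a common substitute is the group interpolation $g_0\exp(\tau u)$. The main theorem of Anonymous (2026, Theorem 1) measures the error of this substitution: its leading term is $\frac{\tau(1-\tau)}{2}\Lambda(u)$.

That paper first computes the geodesic and then subtracts it. The computation requires the initial velocity as a function of the endpoint. It also produces two commutator terms, one from the Magnus expansion and one from the Baker–Campbell–Hausdorff (BCH) formula, and each must be shown to be negligible.

We subtract first. The gap $D$ satisfies $\dot D=u-\xi+O(\|u\|\|D\|)$, where $\xi$ is the body velocity of the geodesic. The error is proportional to the gap itself, so its form never matters. The unknown initial velocity enters as an additive constant, which the boundary conditions eliminate. Table 1 compares the two arguments.

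| Task | Anonymous (2026, Appendix C.2) | This proof |
|---|---|---|
| Control the velocity | Inverse function theorem for the shooting map | A minimiser is no longer than a competitor |
| Impose the endpoint | Expand the initial velocity and match coefficients | $\int_0^1\dot D=0$ |
| Reconstruct the geodesic | Magnus expansion and a commutator estimate | Not needed |
| Compare the curves | BCH formula and a commutator estimate | Product rule |

Table 1: The steps of the two proofs. Both start from the Euler–Poincaré equation and the smoothness of the logarithm near the identity.

We make two contributions. **(i)** We give a short, complete proof of the gap theorem, with an extra factor $\tau(1-\tau)$ in the remainder (§3.1). **(ii)** We derive the companion expansions by the same method (§3.2–3.3). The formulas themselves are due to Anonymous (2026). Nothing after §3.1 is needed for the main proof.

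## 2 Preliminaries

**Groups and metrics.** Let $G$ be a finite-dimensional Lie group with identity $e$ and Lie algebra $\mathfrak g$. A positive-definite Gram operator $M$ defines a norm $\|\cdot\|$ on $\mathfrak g$ and a left-invariant metric on $G$. Using another norm in the estimates changes only their constants. We write $\log$ for the smooth inverse of $\exp$ near $e$. For $k\in G$ and $v\in\mathfrak g$, the symbols $kv$ and $vk$ denote the left and right translates of $v$ to $T_kG$, so $G$ need not be a matrix group. The body velocity of a path $g$ is $g^{-1}\dot g$.

**The two paths.** Fix $g_0\in G$ and $g_1=g_0\exp(u)$. The group interpolation $g_{\rm geo}(\tau)=g_0\exp(\tau u)$ has constant body velocity $u$. Let $g_{\rm riem}:[0,1]\to G$ be any constant-speed minimising geodesic from $g_0$ to $g_1$. Its body velocity $\xi$ obeys the Euler–Poincaré equation (Arnold, 1966; Guigui & Pennec, 2021, §4.1),

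$$\dot\xi=\Lambda(\xi),\qquad \Lambda(x)=M^{-1}\mathrm{ad}_x^*(Mx).\tag{1}$$

The only property of $\Lambda$ we need is that it is a homogeneous quadratic map.

**Conventions.** All $O(\cdot)$ estimates are uniform in $\tau\in[0,1]$. Their constants, and the threshold meant by "small", depend only on $G$, $M$ and any constants in the hypotheses. We put

$$w(\tau)=\tfrac12\tau(1-\tau),\qquad\text{so that}\qquad w(0)=w(1)=0,\quad \dot w=\tfrac12-\tau.$$

## 3 Method

Each expansion below rests on one observation about functions on $[0,1]$:

$$\text{if } f=\text{constant}+O(\delta)\ \text{ and }\ \int_0^1 f=0,\quad\text{then } f=O(\delta).\tag{2}$$

Indeed, integrating shows that the constant is $O(\delta)$.

### 3.1 The gap in two passes

**Theorem 1** (Optimality gap; Anonymous, 2026, Theorem 1). *For every $g_0\in G$ and every small $u\in\mathfrak g$, the gap $D=\log(g_{\rm riem}^{-1}g_{\rm geo})$ satisfies*

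$$\boxed{D(\tau)=\frac{\tau(1-\tau)}{2}\Big(\Lambda(u)+O(\|u\|^3)\Big).}\tag{3}$$

*Proof.* Put $r=\|u\|$ and $k=g_{\rm riem}^{-1}g_{\rm geo}$. Since $g_{\rm geo}$ has length $r$, minimality gives $\|\xi\|\le r$. Both paths stay within distance $r$ of $g_0$, so $k$ stays within $2r$ of $e$. Thus $D=\log k$ is defined and is $O(r)$.

The linear maps $v\mapsto d\log_k(kv)$ and $v\mapsto d\log_k(vk)$ depend smoothly on $k$ and equal the identity at $k=e$. Hence

$$d\log_k(kv)\ \text{ and }\ d\log_k(vk)\quad\text{are both}\quad v+O(\|\log k\|\,\|v\|).\tag{4}$$

The product rule gives $\dot k=ku-\xi k$, and therefore

$$\dot D=u-\xi+O(r\|D\|),\qquad D(0)=D(1)=0.\tag{5}$$

*First pass.* Since $\dot\xi=\Lambda(\xi)=O(r^2)$, equation 5 shows that $\dot D$ is a constant plus $O(r^2)$. It has mean zero, so by (2) it is $O(r^2)$. Thus $D=O(r^2)$, and (5) gives $\xi=u+O(r^2)$.

*Second pass.* Because $\Lambda$ is quadratic, we now have $\dot\xi=\Lambda(u)+O(r^3)$. The error in (5) is now $O(r^3)$ as well. So $\dot D-\dot w\Lambda(u)$ is a constant plus $O(r^3)$. It has mean zero, so by (2) it is $O(r^3)$. Integrating from the nearer endpoint gives (3), since $\min(\tau,1-\tau)\le4w(\tau)$. □

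The parabola appears because $w$ is the solution of $\ddot w=-1$ that vanishes at both ends. The proof uses neither uniqueness of the geodesic nor its smooth dependence on the endpoints. It applies unchanged to any path from $g_0$ to $g_1$ whose body velocity is $O(r)$ and solves (1) with some fixed quadratic map in place of $\Lambda$.

### 3.2 The other constructions

The same argument compares any two slow paths with common endpoints.

**Proposition 2** (Two paths). *Let $g,h:[0,1]\to G$ be $C^2$ paths with the same endpoints, whose body velocities $\xi,\eta$ are $O(r)$ with $r$ small. If $\dot\xi-\dot\eta=a+O(\delta)$ for a constant $a\in\mathfrak g$, then*

$$\log(g^{-1}h)=w\,\big(a+O(\delta+r\|a\|)\big).$$

*Proof.* Put $E=\log(g^{-1}h)$ and $m=\max_\tau\|E\|$. As in (5), $\dot E=\eta-\xi+O(rm)$. So $\dot E-\dot w a$ is a constant plus $O(\delta+rm)$, and it has mean zero. Applying (2) and integrating gives $E=w\,(a+O(\delta+rm))$. In particular $m=O(\|a\|+\delta+rm)$, which for small $r$ forces $m=O(\|a\|+\delta)$. Substitute this bound into the expression for $E$. □

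Our first application is to algebra interpolation. Its deviation was originally obtained by composing two BCH series and collecting terms.

**Theorem 3** (Cubic deviation; Anonymous, 2026, Theorem 2). *Let $g_i=\exp(x_i)$ with $\epsilon=\max(\|x_0\|,\|x_1\|)$ small. Put $\zeta=(1-\tau)x_0+\tau x_1$, $A=[x_0,[x_0,x_1]]$ and $B=[x_1,[x_1,x_0]]$. Then*

$$\boxed{\log g_{\rm geo}(\tau)-\zeta(\tau)=-\frac{\tau(1-\tau)}{12}(A+B)+O(\epsilon^5).}\tag{6}$$

*Proof.* By the formula for the differential of $\exp$ (Duistermaat & Kolk, 2000, §1.5), the path $\exp\zeta$ has body velocity

$$\sum_{n\ge0}\frac{(-\mathrm{ad}_\zeta)^n}{(n+1)!}\dot\zeta=\dot\zeta-\tfrac12[\zeta,\dot\zeta]+\tfrac16[\zeta,[\zeta,\dot\zeta]]-\cdots.$$

Both $\dot\zeta=x_1-x_0$ and $[\zeta,\dot\zeta]=[x_0,x_1]$ are constant. The derivative of this velocity is therefore

$$\tfrac16[x_1-x_0,[x_0,x_1]]+O(\epsilon^4)=-\tfrac16(A+B)+O(\epsilon^4).$$

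Proposition 2 gives $g_{\rm geo}=\exp(\zeta)\exp(E)$ with $E=-\frac w6(A+B)+O(\epsilon^4)$. Integrating (4) along $s\mapsto\exp(\zeta)\exp(sE)$ gives $\log g_{\rm geo}-\zeta=E+O(\epsilon\|E\|)$. This is (6) with remainder $O(\epsilon^4)$.

We gain the last order by the parity argument of Anonymous (2026). The path $g_{\rm geo}^{-1}=g_0^{-1}\exp(-\tau\,\mathrm{Ad}_{g_0}u)$ is the group interpolation from $g_0^{-1}$ to $g_1^{-1}$. Hence the left side of (6) is odd in $(x_0,x_1)$. It is also smooth in $(\tau,x_0,x_1)$, so its Taylor term of degree four in $(x_0,x_1)$ vanishes, and the remainder is $O(\epsilon^5)$ uniformly in $\tau$. □

**Corollary 4** (A general base). *Let $g_{\rm base}$ join $g_0$ to $g_1$ with body velocity $\eta=O(\|u\|)$. Suppose $\dot\eta=\Lambda_0(\eta)$ for a fixed homogeneous quadratic map $\Lambda_0$. Then, for small $u$,*

$$\log(g_{\rm base}^{-1}g_{\rm geo})=w\Lambda_0(u)+O(\|u\|^3),\qquad
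\log(g_{\rm riem}^{-1}g_{\rm base})=w\big(\Lambda(u)-\Lambda_0(u)\big)+O(\|u\|^3).$$

*Proof.* The proof of Theorem 1, applied to $g_{\rm base}$, gives the first formula and $\dot\eta=\Lambda_0(u)+O(\|u\|^3)$. Since also $\dot\xi=\Lambda(u)+O(\|u\|^3)$, Proposition 2 gives the second. □

On $\mathrm{SE}(3)$, write $g_i=(R_i,p_i)$ and $u=(\omega,v)$. The factorized path has rotation $R(\tau)=R_0\exp(\tau\hat\omega)$ and translation $(1-\tau)p_0+\tau p_1$. Its body velocity is $(\omega,\nu)$ with $\nu=R(\tau)^\top(p_1-p_0)$, so the corollary applies with $\Lambda_0(\omega,\nu)=(0,\nu\times\omega)$. Corollary 4 thus recovers Propositions 3 and 7(i) of Anonymous (2026).

For $M=\mathrm{diag}(J,\beta I)$ one has

$$(\Lambda-\Lambda_0)(\omega,\nu)=\big(J^{-1}((J\omega)\times\omega),\,0\big).$$

The factorized path therefore solves (1) exactly when $(J\omega)\times\omega=0$. This is that paper's alignment criterion, by its own direct substitution, which we do not claim to shorten.

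### 3.3 A third pass gives the next term

Write $\Lambda'(u)$ for the derivative of $\Lambda$ at $u$, and put

$$N_2(u)=\Lambda'(u)\Lambda(u)-[u,\Lambda(u)],\qquad w_2(\tau)=\tfrac1{12}\tau(1-\tau)(1-2\tau).$$

Then $w_2$ vanishes at both endpoints and $\dot w_2=\frac1{12}-w$.

**Proposition 5** (The cubic term of the gap). *In the setting of Theorem 1,*

$$D=w\Lambda(u)-w_2N_2(u)+O(\|u\|^4).\tag{7}$$

*Proof.* Write the product rule as $\dot k=(\mathrm{Ad}_ku-\xi)k$. Here $\mathrm{Ad}_ku=e^{\mathrm{ad}_D}u=u+[D,u]+O(r^5)$. Both $D$ and $\mathrm{Ad}_ku-\xi$ are $O(r^2)$, so (4) and Theorem 1 give

$$\dot D=u-\xi-w[u,\Lambda(u)]+O(r^4).$$

The second pass and (5) give $\xi=u-\dot w\Lambda(u)+O(r^3)$. By (1),

$$\dot\xi=\Lambda(u)-\dot w\,\Lambda'(u)\Lambda(u)+O(r^4).$$

Integrating this and substituting shows that $\dot D-\dot w\Lambda(u)+\dot w_2N_2(u)$ is a constant plus $O(r^4)$. It has mean zero, so it is $O(r^4)$. Integrate once more. □

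Since $g_{\rm riem}=g_{\rm geo}\exp(-D)$, the path $g_{\rm geo}\exp(-w\Lambda(u)+w_2N_2(u))$ lies within $O(\|u\|^4)$ of the geodesic. This is the second-level correction of Anonymous (2026, Proposition 7(ii)).

## 4 Related Work

**Expanding the geodesic.** The closest work is Anonymous (2026), which contains the only earlier proof of Theorem 1 that we know. Another can be assembled from classical coordinate expansions of the Riemannian exponential (Darling, 1998, Lemma 2.5) and of the two-point geodesic problem (Brewin, 2009, §8.2). That route expands and inverts the exponential, identifies the Christoffel symbols of the logarithm chart at the origin, and converts a coordinate difference into a relative logarithm. It needs second-order information about the chart. Section 3.1 needs only the first-order estimate (4).

**Differentiating a relative error.** Studying two trajectories through $g^{-1}h$ and its logarithm is standard in the theory of invariant observers (Barrau & Bonnabel, 2017), and we take the device from there. Zhang et al. (2026) use a relative curve of this kind to bound the distance between paths under a bi-invariant metric. Those arguments propagate an error forward from its initial value. Here the error is pinned at both ends, which eliminates the unknown velocity.

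**Interpolation error.** Observation (2) is the familiar mechanism behind the error estimate for linear interpolation, and for $G=\mathbb R^n$ Proposition 2 reduces to that estimate. On manifolds, Wallner & Dyn (2005) use second-order proximity between geodesic and affine averages. Hardering & Wirth (2020) bound spline errors using vector fields that vanish at the nodes. Our contribution is to apply this mechanism to the relative error equation, where it gives the leading coefficient directly.

## 5 A Closed-Form Check

Take $G=\mathrm{SE}(3)$, $M=I$ and $g_0=e$. Let $u=(\theta e_3,v)$ with $v\perp e_3$ and $0<\theta<\pi$. Identify $e_3^\perp$ with $\mathbb C$ and put $z=i\theta$. The metric is the product of the bi-invariant metric on $\mathrm{SO}(3)$ and the Euclidean metric, so $g_{\rm riem}$ is the factorized path.

Both paths rotate by $e^{\tau z}$. The translation of $g_{\rm geo}$ is $(e^{\tau z}-1)v/z$, and that of $g_{\rm riem}$ is $\tau(e^z-1)v/z$. The gap is therefore the pure translation

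$$D(\tau)=e^{-\tau z}\,\frac{e^{\tau z}-1-\tau(e^z-1)}{z}\,v=\big(-wz-2w_2z^2+O(\theta^3)\big)v.$$

Here $\Lambda(u)=(0,-zv)$ and $N_2(u)=(0,2z^2v)$, in agreement with (3) and (7). Taking $|v|=\theta$ shows that the cubic order of the remainder in Theorem 1 cannot be improved at any $\tau\notin\{0,\frac12,1\}$.

## 6 Conclusion

The gap between group interpolation and the geodesic can be found without constructing the geodesic. Its derivative is the difference of the body velocities, up to an error proportional to the gap, and that derivative has mean zero. One pass gives the order of the gap, a second gives its leading term, and a third gives the next correction.
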